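# Simulated Tempering for Large Systems: Exact Large Deviation Rate and Optimality of the Infinite Switch Limit among All Switching Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martinsson, Lu, Leimkuhler and Vanden-Eijnden argued by large deviations that simulated tempering with Langevin dynamics improves when its temperature diffuses faster. We compute the large deviation rate to leading order in the number $d$ of degrees of freedom, and we compare the infinite switch limit with arbitrary rules for moving the temperature. For interacting systems with a uniform Poincaré inequality, at any friction, the rate is that of a one-dimensional diffusion with coefficient $1/(\zeta+\alpha)$. Here $\alpha$ is the switching time and $\zeta$ is the integrated autocovariance of the potential energy. The relative error is a negative power of $d$, uniformly in $\alpha\ge0$. No switching rule, however fast or irreversible, beats $\alpha=0$ by more than such an error. Some error is unavoidable, because exact monotonicity in $\alpha$ fails for every nonconstant potential. For arbitrary potentials, including metastable ones, we prove optimality on slow time scales up to a factor fixed by the friction and the curvature.

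## 1. Introduction

Many computations in statistical mechanics require Gibbs averages in high dimension over a whole range of temperatures. Simulated tempering (ST) [2] obtains them from one trajectory along which the temperature moves. The user must decide how it moves, and the first question is how fast.

For replica exchange, Dupuis and collaborators [3] showed that the Donsker–Varadhan rate functional of the empirical measure increases with the swapping rate. The argument was carried over to ST with overdamped dynamics in [4, 5]; see also [6]. Martinsson, Lu, Leimkuhler and Vanden-Eijnden [1] stated the same conclusion for Langevin dynamics with inertia and a temperature that diffuses on a time scale $\alpha$. They recommended the limit $\alpha\to0$, called infinite switch simulated tempering (ISST), which is a continuous form of Gao's method [7].

That result leaves three matters open. It does not say how much is gained. It compares ISST only with one reversible temperature dynamics run at different speeds, although irreversible ones are in use [8, 9]. Finally, its derivation misses an effect of inertia. In the decomposition of the rate functional [10, 11], the Hamiltonian contribution is a dual norm for the whole Dirichlet form. It therefore depends on $\alpha$, in the direction opposite to the term kept in [1].

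Sharp results in high dimension are known for product measures, under the assumption that the configuration is resampled exactly between temperature moves [12]. For the actual dynamics, recent work gives spectral gap bounds without sharp constants [13, 14]. We obtain sharp results for the actual dynamics, with inertia and interactions. Specifically:

- We determine the large deviation rate for all $\alpha\ge0$ (Theorem 1). To leading order it is strictly monotone in $\alpha/d$ at every friction, and the ISST value is reached once $\alpha=o(d)$.
- We show that ISST is optimal to leading order among all switching rules with the same weights (Theorem 2). The rules may be irreversible, time dependent, and carry any auxiliary variables.
- With no mixing assumption, we show that ISST is optimal in the same class, on slow time scales, up to an explicit factor (Theorem 3). For extensive systems this factor does not grow with $d$.
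- We show that the exact monotonicity stated in [1] is false at every finite size (Proposition 1).

Several ingredients come from earlier work. The coefficient $\zeta$ is the thermodynamic friction of Sivak and Crooks [15], which Lindahl, Lidmar and Hess [16] connected with extended ensemble sampling by physical arguments. Lemma 1 and the decay estimate in Lemma 2 follow Dolbeault, Mouhot and Schmeiser [17]. Lemma 3 is a form of the Donsker–Varadhan lower bound [18]. The use of a corrector is standard in homogenization. Theorem 3 passes through a comparison with overdamped dynamics, in the spirit of [19], and the role of momentum parity in comparing samplers is developed in [20].

Section 2 states the results. Section 3 reduces the Poisson equation of ST to an equation in the temperature alone. Section 4 derives the large deviation bounds, and Section 5 discusses their scope.

## 2. Foundations of Simulated Tempering for Large Systems

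### 2.1 Continuous Tempering and General Switching Rules

Let $q\in\mathbb T^d$ and $p\in\mathbb R^d$, and let $V(q)$ be smooth. The masses and the physical reciprocal temperature equal one. The tempering variable $b$, called $\beta_c$ in [1], lies in $B=[\beta_{\min},\beta_{\max}]$, where $0<\beta_{\min}<\beta_{\max}$.

Let $\rho_b$ be the probability measure proportional to $e^{-bV(q)-|p|^2/2}$, and let $Z_q(b)=\int e^{-bV}dq$. We write the temperature weights as $\omega=w/Z_q$, with $w$ a smooth positive probability density on $B$. The choice made in [1] is constant $w$. The extended Gibbs measure is $\rho=w(b)\,db\,\rho_b$.

For a friction $\gamma>0$ and a switching time $\alpha>0$, the dynamics is
$$dq=p\,dt,\qquad dp=-b\nabla V\,dt-\gamma p\,dt+\sqrt{2\gamma}\,dW,\tag{1}$$
$$\alpha\,db=\big((\log\omega)'(b)-V(q)\big)dt+\sqrt{2\alpha}\,dW',\tag{2}$$
with reflection at the ends of $B$. The drift in (2) has the sign that preserves $\rho$.

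The value $\alpha=0$ denotes ISST. This is (1) with $b$ replaced by its conditional mean $\bar\beta(q)$ under $\rho$, that is, Langevin dynamics in the potential
$$\bar V(q)=-\log\int_B\omega(b)e^{-bV(q)}db .$$

A *switching rule* $S$ replaces (2) by the following data:

- a probability space $(\mathcal Y,\nu)$ and a map $b:\mathcal Y\to B$ with law $w\,db$;
- a locally finite set of switching times, deterministic or independent of everything else;
- for each switching time, a Markov kernel that changes only $y\in\mathcal Y$, may depend on $(q,p)$, and preserves $\nu(dy)\rho_{b(y)}$.

Between switches, $(q,p)$ follows (1) with $b=b(y)$. Metropolis, Gibbs and lifted updates are examples, in any combination and at any frequency. All processes start in equilibrium.

### 2.2 Optimality of the Infinite Switch Limit

For a bounded measurable observable $\phi(q,p)$, put
$$\Lambda_\alpha(\phi)=\limsup_{T\to\infty}\frac1T\log\mathbb E\exp\int_0^T\phi(q_t,p_t)\,dt ,$$
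and define $\Lambda_S(\phi)$ in the same way for a rule $S$. A large deviation principle with rate functional $I_\alpha$ gives $\Lambda_\alpha(\phi)=\sup_\mu\{\mu(\phi)-I_\alpha(\mu)\}$. A smaller $\Lambda$ thus means a better sampler, and the claim of [1] implies that $\Lambda_\alpha$ is nondecreasing in $\alpha$. We work with $\Lambda$ directly.

**Assumption A.** There is $L\ge1$ such that, for all $q$, $i$ and $b\in B$:

- (A1) $|\partial_iV|+\sum_j|\partial_{ij}V|+\sum_{j,k}|\partial_{ijk}V|\le L$;
- (A2) $\operatorname{Var}_{\rho_b}V\ge d/L$;
- (A3) $\operatorname{Var}_{\rho_b}g\le L\,\rho_b(|\nabla g|^2)$ for all smooth $g(q)$.

The first two conditions say that the energy and the heat capacity are extensive. The third excludes phase transitions in $B$. Given (A1), condition (A2) holds if $\rho_b(|\nabla V|^2)$ is of order $d$. Indeed this quantity equals $\operatorname{Cov}_{\rho_b}(V,\,b|\nabla V|^2-\Delta V)$, and the second entry has variance $O(d)$ by Bochner's identity.

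Assumption A holds with $L$ independent of $d$ for independent copies of any molecule with a nonconstant smooth potential, on any range $B$. In Dobrushin's uniqueness regime, where (A3) follows from [21], it also holds for nontrivial translation invariant lattice models of finite range, and for the Curie–Weiss magnet of [1] in a nonzero field.

Define
$$\zeta(b)=\int_0^\infty\operatorname{Cov}\big(V(q_0),V(q_t)\big)\,dt ,$$
where $q_t$ solves (1) in equilibrium with $b$ frozen. Lemma 2 shows that $\zeta$ is of order $d$. For probability densities $F$ with respect to $w\,db$, with $\sqrt F\in H^1(B)$, set
$$\hat I_\alpha(F)=\frac14\int_B\frac{F'^2}{(\zeta+\alpha)F}\,w\,db,\qquad
\lambda_\alpha(\phi)=\sup_F\Big\{\int_BF(b)\rho_b(\phi)\,w\,db-\hat I_\alpha(F)\Big\}.\tag{3}$$
The number $\lambda_\alpha(\phi)$ is the top eigenvalue of $\mathcal G_\alpha+\rho_b(\phi)$, where
$$\mathcal G_\alpha G=\frac1w\Big(\frac{w\,G'}{\zeta+\alpha}\Big)'$$
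is self-adjoint on $L^2(w)$ with Neumann conditions.

Throughout, $\tau=d+\alpha$ and $M>0$ is arbitrary but fixed. Positive constants $C,c$ depend only on $L,\gamma,B,w,M$.

**Theorem 1.** *Under Assumption A, for all $\alpha\ge0$ and $\|\phi\|_\infty\le M/\tau$,*
$$|\Lambda_\alpha(\phi)-\lambda_\alpha(\phi)|\le Cd^{-c}\,\tau\|\phi\|_\infty^2 .$$

**Theorem 2.** *Under Assumption A, for every switching rule $S$, all $\|\phi\|_\infty\le M/d$ and all $T>0$,*
$$\log\mathbb E_S\exp\int_0^T\phi\,dt\ \ge\ T\big(\lambda_0(\phi)-Cd^{1-c}\|\phi\|_\infty^2\big)-Cd^2\|\phi\|_\infty^2 .\tag{4}$$
*In particular, $\Lambda_0(\phi)\le\Lambda_S(\phi)+Cd^{1-c}\|\phi\|_\infty^2$.*

The bound (4) holds at finite time and is uniform in $S$. For continuous $\phi$ it therefore passes to every limit in law of switching rules.

Tilts of size $1/\tau$ are those that govern errors of order one in a time average. To make this explicit, let
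$$i_\alpha(\ell)=\sup_{\theta\in\mathbb R}\{\theta\ell-\Lambda_\alpha(\theta\phi)\}$$
be the rate associated with the value $\ell$ of the time average of $\phi$. Define $i_S$ likewise.

**Corollary.** *Let $d\to\infty$ along systems satisfying Assumption A with fixed $L,\gamma,B,w$, and let $|\phi|\le1$. Suppose that $\zeta/d\to\zeta_*$ and $\rho_b(\phi)\to\phi_*(b)$ uniformly on $B$, and that $\alpha/d\to\alpha_*<\infty$. For $\min\phi_*<\ell<\max\phi_*$,*
$$\lim d\,i_\alpha(\ell)=i_*(\ell;\alpha_*):=\inf\Big\{\frac14\int_B\frac{F'^2\,w\,db}{(\zeta_*+\alpha_*)F}\ :\ \int_BF\phi_*w\,db=\ell\Big\}.$$
*Every sequence of switching rules satisfies $\limsup d\,i_S(\ell)\le i_*(\ell;0)$.*

*Proof.* By Theorem 1 and (3), $d\Lambda_\alpha(\theta\phi/d)$ converges, locally uniformly in $\theta$, to the Legendre transform $\lambda_*(\theta)$ of $i_*$. The function $i_*$ is convex and finite near $\ell$. Hence $\theta\ell-\lambda_*(\theta)$ has supremum $i_*(\ell;\alpha_*)$ and is negative at $\theta=\pm M$ for some $M$.

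The concave functions $\theta\ell-d\Lambda_\alpha(\theta\phi/d)$ vanish at zero and are eventually negative at $\pm M$. Their suprema are thus attained in $[-M,M]$ and converge. The same argument with Theorem 2 gives the bound for $S$. ∎

If $\ell\ne\int\phi_*w\,db$, then $i_*(\ell;\alpha_*)$ is positive and strictly decreasing in $\alpha_*$.

The next result does not use Assumption A.

**Theorem 3.** *Let $V$ be any smooth potential, suppose $\nabla^2\bar V\ge-R^2$, and put $\kappa=1+R^2/\gamma^2$. For every rule $S$ and every bounded $\phi$,*
$$\Lambda_0(\phi)\le\kappa^{-1}\Lambda_S(\kappa\phi)+C_*\|\phi\|_\infty\sqrt{\|\phi\|_\infty/\gamma},$$
*where $C_*$ is an absolute constant. Under (A1) and (A2), one may take $R$ independent of $d$.*

Without its last term, this inequality says that the rate of $S$ is at most $\kappa$ times that of ISST. The last term is small relative to $\|\phi\|_\infty$ on time scales $1/\|\phi\|_\infty\gg1/\gamma$.

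Finally, the ordering cannot hold exactly.

**Proposition 1.** *Let $V$ be nonconstant and $\gamma,\alpha>0$. For every sufficiently small $\alpha'\ge0$ there is a bounded $\phi$ with $\Lambda_\alpha(\phi)<\Lambda_{\alpha'}(\phi)$.*

### 2.3 Variance of the Estimators and Choice of the Weights

Let $\rho(\phi)=0$ and $\Phi(b)=\int_{\beta_{\min}}^b\rho_s(\phi)w(s)\,ds$. Proposition 2 below gives the asymptotic variance of the time average of $\phi$:
$$\sigma_\alpha^2(\phi)=2\int_B(\zeta+\alpha)\frac{\Phi^2}{w}\,db+O\big(d^{-c}\tau\,\rho(\phi^2)\big).$$
Expanding (4) to second order in $\phi$ gives, for every rule,
$$\frac1T\operatorname{Var}_S\int_0^T\phi\,dt\ \ge\ 2\int_B\zeta\,\frac{\Phi^2}{w}\,db-C\Big(d^{1-c}+\frac{d^2}T\Big)\|\phi\|_\infty^2 .$$
Irreversible temperature moves therefore cannot remove the correlation time of order $d$.

The diffusion generated by $\mathcal G_\alpha$ has mean round trip time $\int_B(\zeta+\alpha)w^{-1}db$. By Cauchy–Schwarz, this is smallest for $\omega\propto\sqrt{\zeta+\alpha}/Z_q$, which agrees with $1/Z_q$ only when $\zeta$ is constant. Square root rules of this kind were proposed in [16, 22]. Theorem 1 justifies the diffusion picture on which they rest.

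## 3. Reduction to a Diffusion in Temperature

### 3.1 Notation and Elementary Facts

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\rho)$, and $\|\cdot\|_b$ for the norm of $L^2(\rho_b)$. Stars denote adjoints, so $\nabla_p^*X=p\cdot X-\operatorname{div}_pX$. Let $\mathsf E$ and $\mathsf P$ be the conditional expectations given $b$ and given $(q,p)$, respectively. Set
$$\mathcal H_b=p\cdot\nabla_q-b\nabla V\cdot\nabla_p,\qquad\mathcal N=\nabla_p^*\nabla_p,\qquad\mathcal K_b=\mathcal H_b-\gamma\mathcal N .$$
For $\alpha>0$ the generator is $\mathcal L_\alpha=\mathcal K_b-\alpha^{-1}\partial_b^*\partial_b$. For $\alpha=0$ it is $\mathcal L_0=\mathsf P\mathcal K_b$, acting on functions of $(q,p)$, and all terms containing $\alpha^{-1}$ are omitted.

Let $\Pi$ reverse $p$, and let $u^e,u^o$ be the even and odd parts of $u$ in $p$. Then $\mathcal L_\alpha^*=\Pi\mathcal L_\alpha\Pi$, and
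$$\langle u,-\mathcal L_\alpha u\rangle=\gamma\|\nabla_pu\|^2+\alpha^{-1}\|\partial_bu\|^2 .\tag{5}$$

We calculate on the space $\mathcal C$ of smooth functions whose derivatives grow at most polynomially in $p$, with $\partial_bu=0$ on $\partial B$. For $\mathcal L_0$ and $\mathcal K_b$ the variable $b$ is absent. This space is a core. For $V=0$ and constant $\omega$, one sees this by a Fourier expansion in $q$ and a cosine expansion in $b$. The remaining terms have first order in $(p,b)$ and bounded coefficients, so they are relatively bounded with bound zero by (5). For fixed $d$, the two $L^2$ norms involved are equivalent. Identities that are continuous in the graph norm will be extended from $\mathcal C$ without comment.

Put $\delta V=V-\mathsf EV$ and $\xi=(b-\bar\beta)\nabla V$, so that $\mathsf P\xi=0$. Differentiating the conditional densities gives
$$(\mathsf Eu)'=\mathsf E\partial_bu-\mathsf E[u\,\delta V]\tag{6}$$
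and $\nabla_q\mathsf Pu=\mathsf P\nabla_qu-\mathsf P[\xi u]$. The latter implies
$$\mathcal H_b\mathsf Pu=\mathsf P\mathcal H_bu-\nabla_p^*\mathsf P[\xi u]-\xi\cdot\nabla_p\mathsf Pu .\tag{7}$$

We use three standard facts about Poincaré constants [23]. A density $e^{-U}$ on a convex set, with $\nabla^2U\ge m>0$, has constant at most $1/m$. Multiplying a density by $w$ multiplies its constant by at most $\sup w/\inf w$. The constant of a product is the largest of those of its factors.

Thus (A3) extends to functions of $(q,p)$. Also $\|\nabla_p\mathcal N^{-1}r\|\le\|r\|$ when $r$ is odd in $p$.

The conditional density of $b$ is proportional to $w\,e^{-bV-\log Z_q}$, and $(\log Z_q)''\ge d/L$ by (A2). Hence
$$\mathsf P(u-\mathsf Pu)^2\le Cd^{-1}\,\mathsf P(\partial_bu)^2 .\tag{8}$$
Since (A1) gives $|\nabla V|\le L\sqrt d$ and $\|\nabla^2V\|_{\rm op}\le L$, it follows that
$$\mathsf P(b-\bar\beta)^2\le C/d,\qquad\mathsf P|\xi|^2\le C,\qquad\nabla^2\bar V=\bar\beta\nabla^2V-\mathsf P[\xi\otimes\xi]\ge-C .\tag{9}$$
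This proves the last sentence of Theorem 3. With (A3) we also have $\|\delta V\|_b\le C\sqrt d$.

### 3.2 Control of the Positions

**Lemma 1.** *Let $V$ be any smooth potential, with $\nabla^2\bar V\ge-R^2$ and $\mathsf P|\xi|^2\le k^2$. Put $\Gamma^2=\gamma^2+R^2$ and $\mathcal D=\Delta_q-\nabla\bar V\cdot\nabla_q$. For $u\in\mathcal C$, let $v$ be its conditional mean given $q$, and set*
$$\psi=(1-\Gamma^{-2}\mathcal D)^{-1}v,\qquad Y^2=\|\nabla\psi\|^2+\Gamma^{-2}\|\mathcal D\psi\|^2 .$$
*Then*
$$\|u-\psi\|\le\|u-\mathsf Pu\|+\|\nabla_pu\|+Y/\Gamma,\tag{10}$$
$$Y^2\le\langle\mathcal L_\alpha u,\,p\cdot\nabla\psi\rangle+Y\big(\Gamma\|\nabla_pu\|+k\|u-\mathsf Pu\|\big).\tag{11}$$
*In particular, $Y\le\|\mathcal L_\alpha u\|+\Gamma\|\nabla_pu\|+k\|u-\mathsf Pu\|$. The same holds for $\mathcal K_b$ on $L^2(\rho_b)$, with $bV$ in place of $\bar V$ and $\mathsf P=1$.*

*Proof.* The Gaussian Poincaré inequality gives $\|\mathsf Pu-v\|\le\|\nabla_pu\|$. Also $\|v-\psi\|=\Gamma^{-2}\|\mathcal D\psi\|\le Y/\Gamma$. This proves (10).

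Since $p\cdot\nabla\psi$ does not depend on $b$, the inner product in (11) is that of $u$ with
$$\mathcal K_b^*(p\cdot\nabla\psi)=-\mathcal D\psi-\nabla_p^*(\nabla^2\psi\,p+\gamma\nabla\psi)+\xi\cdot\nabla\psi .$$
The first term contributes $\langle v,-\mathcal D\psi\rangle=Y^2$. Bochner's identity, $\|\mathcal D\psi\|^2=\|\nabla^2\psi\|^2+\langle\nabla\psi,\nabla^2\bar V\,\nabla\psi\rangle$, gives
$$\|\nabla^2\psi\,p+\gamma\nabla\psi\|^2=\|\nabla^2\psi\|^2+\gamma^2\|\nabla\psi\|^2\le\Gamma^2Y^2 .$$
So the second term contributes at most $\Gamma Y\|\nabla_pu\|$ in absolute value. The third pairs only with $u-\mathsf Pu$ and has norm at most $kY$. ∎

### 3.3 The Corrector

Assumption A is in force from here through Section 4.3.

**Lemma 2.** *The function $\zeta$ is continuous, and $d/C\le\zeta\le Cd$. There are $c\in(0,1/8]$ and a smooth function $\chi(q,p,b)$, bounded with all its derivatives, with the following properties. Put $\varepsilon=d^{-c}$ and $r=\mathcal K_b\chi+\delta V$. Then $\mathsf E\chi=\mathsf Er=0$, and for every $b$:*

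*(a) $\|\chi\|_b\le C\sqrt d$ and $\|r\|_b\le C\varepsilon\sqrt d$;*

*(b) $|\mathsf E\partial_b\chi-\zeta|+\big|\gamma\mathsf E|\nabla_p\chi|^2-\zeta\big|\le C\varepsilon d$;*

*(c) pointwise, $|\nabla\chi|+|\nabla\partial_b\chi|\le Cd^{5/8}$ and $\|\nabla^2\chi\|_{\rm op}\le Cd^{1/8}$, where $\nabla=\nabla_{q,p}$.*

*Proof. Decay at frozen temperature.* We first show that
$$\|e^{t\mathcal K_b}u\|_b\le Ce^{-t/C}\|u\|_b\qquad\text{if }\rho_b(u)=0 .\tag{12}$$
Use Lemma 1 for $\mathcal K_b$, with $R^2=\beta_{\max}L$. The linear map $\mathsf Ru=p\cdot\nabla\psi$ has norm at most $\Gamma$.

The conditional mean of $\mathcal K_bu$ given $q$ is $-\nabla_q^*m$, where $m$ is that of $\nabla_pu$. Therefore
$$\langle u,\mathsf R\mathcal K_bu\rangle_b=-\big\langle m,\nabla_q(1+\Gamma^{-2}\nabla_q^*\nabla_q)^{-1}\nabla_q^*m\big\rangle_b\ge-\Gamma^2\|\nabla_pu\|_b^2 .$$
Together with (11), this gives along the semigroup
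$$\frac d{dt}\big(\|u\|_b^2-\delta\langle u,\mathsf Ru\rangle_b\big)\le-\big(2\gamma-\tfrac32\delta\Gamma^2\big)\|\nabla_pu\|_b^2-\tfrac12\delta Y^2 .$$
By (10) and (A3), $\|u\|_b\le\|\nabla_pu\|_b+CY$. A small fixed $\delta>0$ now gives (12).

*Size of $\zeta$.* By (12), the integral defining $\zeta$ converges uniformly in $b$, so $\zeta$ is continuous and at most $Cd$. For $u=(-\mathcal K_b)^{-1}\delta V$ we have $\zeta=\gamma\|\nabla_pu\|_b^2$. Hence
$$d/L\le\langle V,-\mathcal K_bu\rangle_b=\langle\nabla V,\nabla_pu\rangle_b\le L\sqrt{d\zeta/\gamma},$$
which is the lower bound.

*Derivatives of the flow.* Let $x_s=(q_s,p_s)$ solve (1) from $x$, with $b$ frozen. The noise is additive, so $x_s$ is smooth in $(x,b)$ for each noise path. Every first or second derivative $z$ of $x_s$ solves
$$\dot z=\begin{pmatrix}0&1\\-b\nabla^2V(q_s)&-\gamma\end{pmatrix}z-\begin{pmatrix}0\\g\end{pmatrix}$$
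for a source $g$. By (A1), the matrix has norm at most $C$ on both $\ell^1$ and $\ell^2$. By (A1) and Cauchy–Schwarz, $|\nabla^3V[y,z]|_1\le L|y||z|$.

Let $\partial,\partial'$ be derivatives in unit directions of $x$. Gronwall's lemma gives the following bounds, in this order.

| $z$ | source $g$ | bound |
|---|---|---|
| $\partial x_s$ | $0$ | $Ce^{Cs}$ in $\ell^2$ |
| $\partial_bx_s$ | $\nabla V$ | $Ce^{Cs}\sqrt d$ in $\ell^2$ |
| $\partial\partial'x_s$ | $b\nabla^3V[\partial q_s,\partial'q_s]$ | $Ce^{Cs}$ in $\ell^1$ |
| $\partial\partial_bx_s$ | $b\nabla^3V[\partial q_s,\partial_bq_s]+\nabla^2V\,\partial q_s$ | $Ce^{Cs}\sqrt d$ in $\ell^1$ |

Define $\chi=\int_0^te^{s\mathcal K_b}\delta V\,ds$. Since $|\nabla V|_\infty\le L$, the chain rule gives
$$|\nabla\chi|+|\nabla\partial_b\chi|\le Ce^{C_1t}\sqrt d,\qquad\|\nabla^2\chi\|_{\rm op}\le Ce^{C_1t}$$
for a constant $C_1$. The choice $t=(8C_1)^{-1}\log d$ proves (c). Higher derivatives are bounded for fixed $d$ by the same argument.

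We have $r=e^{t\mathcal K_b}\delta V$, so (12) gives (a) and $|\mathsf E[\chi\,\delta V]-\zeta|\le C\varepsilon d$. Part (b) follows, because $\mathsf E\partial_b\chi=\mathsf E[\chi\,\delta V]$ by (6), and $\gamma\mathsf E|\nabla_p\chi|^2=\mathsf E[\chi(\delta V-r)]$. ∎

### 3.4 The Poisson Equation

**Proposition 2.** *For every $\alpha\ge0$, the operator $\mathcal L_\alpha$ is invertible on functions of mean zero, and*
$$\big\|(-\mathcal L_\alpha)^{-1}h-(-\mathcal G_\alpha)^{-1}\mathsf Eh\big\|\le C\varepsilon\tau\|h\| .$$

*Proof. Step 1: a priori bounds.* Let $u\in\mathcal C$ have mean zero. Put $h=-\mathcal L_\alpha u$ and $N=\|\nabla_pu\|+\|u-\mathsf Pu\|+\|h\|$.

Lemma 1 and (9) give $\|u-\psi\|+\|\nabla\psi\|\le CN$. By (A3), $\|\psi-\mathsf E\psi\|\le CN$, and hence $\|u-\mathsf Eu\|\le CN$. By (6), $\|(\mathsf E\psi)'\|\le C\sqrt d\,N$. The Poincaré inequality on $B$ then gives $\|u\|\le C\sqrt d\,N$.

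On the other hand, (5) and (8) give $N^2\le C(\tau/d)\|u\|\|h\|+3\|h\|^2$. Combining these inequalities,
$$\|u\|\le C\tau\|h\|,\qquad\|u-\mathsf Eu\|\le\frac{C\tau}{\sqrt d}\|h\|,\qquad\gamma\|\nabla_pu\|^2+\alpha^{-1}\|\partial_bu\|^2\le C\tau\|h\|^2 .\tag{13}$$
The same bounds hold for $\mathcal L_\alpha^*=\Pi\mathcal L_\alpha\Pi$, so both operators are invertible on functions of mean zero.

From now on $\|h\|=1$. The function $G=(-\mathcal G_\alpha)^{-1}\mathsf Eh$ has mean zero and satisfies
$$G'=(\zeta+\alpha)J,\qquad J(b)=-\frac1{w(b)}\int_{\beta_{\min}}^bw\,\mathsf Eh,\qquad|J|\le C .\tag{14}$$

*Step 2: the case $\alpha\ge\sqrt d$.* Put $U=\mathsf Eu$ and $j=\alpha^{-1}\partial_bu$. By (13),
$$\|j\|\le C\sqrt{\tau/\alpha}\le C\tau d^{-3/4}.$$
The weak form of the equation is
$$\langle h,v\rangle=\langle u,-\mathcal K_b^*v\rangle+\langle j,\partial_bv\rangle,$$
and it requires no boundary condition on $v$. Taking $v=g(b)$ with arbitrary $g\in H^1(B)$ shows that $\mathsf Ej=J$.

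Next take $v=g\,\Pi\chi$. We have $-\mathcal K_b^*\Pi\chi=\delta V-\Pi r$, and $\mathsf E[u\,\delta V]=\alpha J-U'$ by (6). Therefore
$$\begin{aligned}\langle G'-U',g\rangle={}&\langle h,g\Pi\chi\rangle+\langle u-U,g\Pi r\rangle+\langle J,g(\zeta-\mathsf E\partial_b\chi)\rangle\\&-\big\langle j,\ g'\Pi\chi+g\Pi(\partial_b\chi-\mathsf E\partial_b\chi)\big\rangle .\end{aligned}$$
By (A3) and Lemma 2(c), $\|\partial_b\chi-\mathsf E\partial_b\chi\|_b\le Cd^{5/8}$. Using (13) and Lemma 2(a),(b), the four terms on the right are bounded by $C\|g\|_{H^1}$ times $\sqrt d$, $\varepsilon\tau$, $\varepsilon d$ and $\tau d^{-1/8}$, respectively. Thus
$$|\langle G'-U',g\rangle|\le C\varepsilon\tau\|g\|_{H^1}.$$

Choose $g=-w^{-1}\int_{\beta_{\min}}^b(G-U)w$, which vanishes at both ends of $B$. The left side is then $\|G-U\|^2$, while $\|g\|_{H^1}\le C\|G-U\|$. Hence $\|G-U\|\le C\varepsilon\tau$, and (13) gives $\|u-G\|\le C\varepsilon\tau$.

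*Step 3: the case $\alpha\le\sqrt d$.* For $\alpha>0$, put $u_0=(-\mathcal L_0)^{-1}\mathsf Ph$. Then
$$-\mathcal L_\alpha(u-u_0)=h_1:=h-\mathsf Ph-\xi\cdot\nabla_pu_0 .$$
Here $\mathsf Ph_1=0$, and $\|h_1\|\le C\sqrt d$ by (9) and (13).

Let $h_2$ have mean zero and norm one, and put $u_2=(-\mathcal L_\alpha^*)^{-1}h_2$. By (8) and (13), $\|u_2-\mathsf Pu_2\|\le C\sqrt\alpha$. Since $\langle u-u_0,h_2\rangle=\langle h_1,u_2-\mathsf Pu_2\rangle$, we obtain
$$\big\|(-\mathcal L_\alpha)^{-1}h-(-\mathcal L_0)^{-1}\mathsf Ph\big\|\le C\sqrt{\alpha d}.\tag{15}$$
As $\alpha$ ranges over $[0,\sqrt d]$, the solution $u$ therefore varies by at most $Cd^{3/4}$. By (14), $G$ varies by at most $C\sqrt d$. Step 2 at $\alpha=\sqrt d$ completes the proof. ∎

## 4. Large Deviation Bounds

In this section $a=\|\phi\|_\infty$.

### 4.1 The Upper Bound in Theorem 1

For a positive strongly continuous semigroup on $L^2$, the growth bound equals the spectral bound of the generator, and it lies in the spectrum when finite [24, Section VI.1]. Let $s$ be this number for $e^{t(\mathcal L_\alpha+\phi)}$. By the Feynman–Kac formula, $\Lambda_\alpha(\phi)\le s$ and $|s|\le a$.

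Since $s$ is a boundary point of the spectrum, there are real $u_n\in\mathcal C$ with
$$\|u_n\|=1,\qquad h_n:=-\mathcal L_\alpha u_n=(\phi-s)u_n+o(1).\tag{16}$$
This much holds for every smooth $V$.

Let $\delta=C\varepsilon\tau$ be the constant of Proposition 2. If $\delta a\ge1/4$, then $s-\lambda_\alpha(\phi)\le2a\le8\delta a^2$. Otherwise put $G_n=\rho(u_n)+(-\mathcal G_\alpha)^{-1}\mathsf Eh_n$. Then $\|u_n-G_n\|\le2\delta a+o(1)$, so $\|G_n\|\ge1/2$ for large $n$. Moreover,
$$(\mathcal G_\alpha+\mathsf E\phi-s)G_n=\mathsf E\big[(\phi-s)(G_n-u_n)\big]+o(1)$$
has norm at most $4\delta a^2+o(1)$. The operator $\mathcal G_\alpha+\mathsf E\phi$ is self-adjoint with top eigenvalue $\lambda_\alpha(\phi)$. In both cases, therefore,
$$\Lambda_\alpha(\phi)\le s\le\lambda_\alpha(\phi)+8\delta a^2 .$$

### 4.2 A Lower Bound Independent of the Switching Rule

**Lemma 3.** *Let $V$ be any smooth potential. Let $f$ be a probability density with respect to $\rho$, bounded above and away from zero. Assume it is $C^1$ in $b$ and smooth in $(q,p)$, with bounded derivatives. Suppose that $(\mathcal H_b+\gamma\mathcal N)f=\nabla_p^*X$ with $X\in L^2(\rho)$, and put*
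$$\mathcal J=\frac14\int\frac{\gamma^{-1}|X|^2+\alpha^{-1}(\partial_bf)^2}{f}\,d\rho .$$
*Then, for $\alpha>0$,*
$$\log\mathbb E\exp\int_0^T\phi\,dt\ge T\big(\langle f,\phi\rangle-\mathcal J\big)-\langle f,\log f\rangle .\tag{17}$$
*If $f$ does not depend on $b$, then (17) also holds for ISST and for every switching rule.*

*Proof.* Let $\ell$ be smooth with bounded derivatives. Since $-\mathcal K_b^*f=\nabla_p^*X$, the chain rule and integration by parts give
$$\begin{aligned}\langle f,\ell'(u)\mathcal L_\alpha u\rangle={}&-\int\ell'(u)\big(X\cdot\nabla_pu+\alpha^{-1}\partial_bf\,\partial_bu\big)d\rho\\&-\int f\ell''(u)\big(\gamma|\nabla_pu|^2+\alpha^{-1}(\partial_bu)^2\big)d\rho .\end{aligned}$$
This extends from $\mathcal C$ to the domain of $\mathcal L_\alpha$. If $u$ is bounded below by a positive constant, take $\ell=\log$ on its range and complete the squares. The result is $\langle f,\mathcal L_\alpha u/u\rangle\ge-\mathcal J$.

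For $u_t=e^{t(\mathcal L_\alpha+\phi)}1$ we thus have $\frac d{dt}\langle f,\log u_t\rangle\ge\langle f,\phi\rangle-\mathcal J$. Jensen's inequality gives $\log\rho(u_T)\ge\langle f,\log u_T\rangle-\langle f,\log f\rangle$, and (17) follows. If $f$ does not depend on $b$, the same calculation applies to $\mathcal L_0=\mathsf P\mathcal K_b$.

For a switching rule, condition on the switching times. The calculation with $b$ frozen gives
$$\rho_b\big(f\log e^{t(\mathcal K_b+\phi)}u\big)\ge\rho_b(f\log u)+t\,\rho_b\Big(f\phi-\frac{|X|^2}{4\gamma f}\Big).$$
By approximation in $L^2(\rho_b)$, this holds for all measurable $u$ bounded above and away from zero. Integrate it over $y$, with $b=b(y)$.

A switching kernel $Q$ commutes with multiplication by $f$ and preserves equilibrium. With integrals taken against $\nu(dy)\rho_{b(y)}$, Jensen's inequality gives
$$\int f\log Qu\ge\int f\,Q\log u=\int f\log u .$$
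Apply these two inequalities alternately, backward from time $T$, and conclude as before. ∎

### 4.3 Construction of the Trial Density

We now prove Theorem 2 and the lower bound in Theorem 1. Assume $a\le M/\tau$. The task is to reproduce the optimizer of (3) by a density that does not depend on $b$ when $\alpha=0$.

*Step 1: the optimizer.* It is $F=\varphi^2$, where $\varphi$ is the positive normalized top eigenfunction of $\mathcal G_\alpha+\mathsf E\phi$. The function $y=w\varphi'/((\zeta+\alpha)\varphi)$ vanishes at both ends of $B$ and satisfies
$$y'=w(\lambda_\alpha-\mathsf E\phi)-(\zeta+\alpha)y^2/w\le2aw .$$
Hence $|y|\le2a$, and then $|y'|\le Ca$ and $|(\log F)'|\le C\tau a$. With $J=F'/(\zeta+\alpha)=2Fy/w$, it follows that
$$C_0^{-1}\le F\le C_0,\qquad|F-1|+|F'|\le C\tau a,\qquad|J|+|J'|\le Ca\tag{18}$$
for a constant $C_0$.

*Step 2: the density.* Write $F=F_0+F_1$ with $F_1=\alpha\int_{\beta_{\min}}^bJ$, so that $F_0'=\zeta J$. Let $\Theta$ be smooth, with values in $[1/(2C_0),2C_0]$, equal to the identity on $[1/C_0,C_0]$, and such that $0\le\Theta'\le1$ and $|\Theta''|\le C$. Define
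$$f_0=F_0-J\chi^e,\qquad f_1=\mathsf Pf_0+F_1,\qquad f=\Theta(f_1).$$
All three functions are even in $p$. We have $|\partial_bf|\le\alpha|J|$, so $f$ does not depend on $b$ when $\alpha=0$.

The corrector makes $f_0$ nearly independent of $b$. Indeed,
$$\partial_bf_0=J(\zeta-\partial_b\chi^e)-J'\chi^e$$
has norm at most $C\varepsilon da$, by Lemma 2 and (A3). By (8) and Lemma 2(a),
$$\|f_0-\mathsf Pf_0\|\le C\varepsilon\sqrt d\,a,\qquad\|f-F\|\le\|f_1-F\|\le C\sqrt d\,a .\tag{19}$$

*Step 3: the vector field.* The odd part of the equation defining $r$ is $\mathcal H_b\chi^e=\gamma\mathcal N\chi^o+r^o$. Thus (7) gives $\mathcal H_bf_1=\nabla_p^*X_1+r_1$, where
$$X_1=-\gamma\mathsf P[J\nabla_p\chi^o]-\mathsf P[\xi f_0],\qquad r_1=-\mathsf P[Jr^o]+(b-\bar\beta)m,$$
and $m=\mathsf P[J\,\nabla V\cdot\nabla_p\chi^e]$.

The field $X_1$ is even in $p$. By (9) and (19), $\|\mathsf P[\xi f_0]\|\le C\varepsilon\sqrt d\,a$. Lemma 2(b) then gives $\|X_1\|\le C\sqrt d\,a$.

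The term $(b-\bar\beta)m$ is the action of the fluctuating force on the trial density. It is small because of parity. The function $m$ is odd in $p$, so its Gaussian mean vanishes. Also $|\nabla_pm|\le Cd^{5/8}a$ by Lemma 2(c). The Gaussian Poincaré inequality and (9) give $\|(b-\bar\beta)m\|\le Cd^{1/8}a$. Hence $r_1$ is odd, and $\|r_1\|\le C\varepsilon\sqrt d\,a$.

Evaluating $\Theta'$ and $\Theta''$ at $f_1$, we have
$$\mathcal H_bf=\nabla_p^*(\Theta'X_1)+r_2,\qquad r_2=\Theta'r_1+\Theta''\,\nabla_pf_1\cdot X_1 .$$
The function $r_2$ is odd. Since $|\nabla_pf_1|\le Cd^{5/8}a\le Cd^{-3/8}$, its norm is at most $C\varepsilon\sqrt d\,a$. Therefore $(\mathcal H_b+\gamma\mathcal N)f=\nabla_p^*X$ with
$$X=\Theta'(X_1+\gamma\nabla_pf_1)+\nabla_p\mathcal N^{-1}r_2,\qquad\big\|X+\gamma\Theta'\mathsf P[J\nabla_p\chi]\big\|\le C\varepsilon\sqrt d\,a .\tag{20}$$

*Step 4: the cost.* By (20), the bound $\|J\nabla_p\chi\|\le C\sqrt d\,a$ and Jensen's inequality,
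$$\frac1\gamma\int\frac{|X|^2}f\,d\rho\le\gamma\int J^2|\nabla_p\chi|^2\,\mathsf P[1/f]\,d\rho+C\varepsilon da^2 .$$
By (8), (18) and (19), $\|\mathsf P[1/f]-1/F\|\le Cd^{-1/2}$. Since $J^2|\nabla_p\chi|^2\le Cd^{5/4}a^2$, replacing $\mathsf P[1/f]$ by $1/F$ costs at most $Cd^{3/4}a^2$. Lemma 2(b) now gives
$$\frac1\gamma\int\frac{|X|^2}f\,d\rho\le\int_B\frac{\zeta J^2}F\,w\,db+C\varepsilon da^2 .$$
Similarly, by (19),
$$\frac1\alpha\int\frac{(\partial_bf)^2}f\,d\rho\le\int_B\frac{\alpha J^2}F\,w\,db+C\varepsilon\alpha a^2 .$$
Adding these bounds yields $\mathcal J\le\hat I_\alpha(F)+C\varepsilon\tau a^2$. Using (19) once more,
$$\langle f,\phi\rangle-\mathcal J\ge\lambda_\alpha(\phi)-C\varepsilon\tau a^2 .$$

It remains to divide $f$ and $X$ by $\rho(f)$, which divides the left side by $\rho(f)$. The right side is $O(a)$, while $\rho(f)\ge1/(2C_0)$ and $|\rho(f)-1|\le C\sqrt d\,a$. So the inequality survives normalization with a larger $C$.

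The normalized density satisfies $\langle f,\log f\rangle\le\|f-1\|^2\le C\tau^2a^2$. Lemma 3 gives
$$\log\mathbb E\exp\int_0^T\phi\,dt\ge T\big(\lambda_\alpha(\phi)-C\varepsilon\tau a^2\big)-C\tau^2a^2 .$$
This completes the proof of Theorem 1. For $\alpha=0$ the density does not depend on $b$, so the same bound holds for every switching rule. This proves Theorem 2. ∎

### 4.4 Arbitrary Potentials

We prove Theorem 3. Constants in this subsection are absolute. Put $\eta=\sqrt{a/\gamma}$. Both $\Lambda_0(\phi)$ and $\kappa^{-1}\Lambda_S(\kappa\phi)$ lie in $[-a,a]$, so we may assume that $\eta$ is small.

Take $u=u_n$ from (16) with $\alpha=0$, and suppress terms that vanish as $n\to\infty$. Then $\|\mathcal L_0u\|\le2a$ and
$$\gamma\|\nabla_pu\|^2=\langle u,\phi u\rangle-s\le2a .$$
In Lemma 1 we have $\Gamma^2=\kappa\gamma^2$ and $u=\mathsf Pu$. Hence $Y\le\Gamma(\|\nabla_pu\|+2\eta^2)$ and $\|u-\psi\|\le C\eta$. It follows that
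$$\frac{\|\nabla\psi\|^2}{\kappa\gamma}\le\gamma\big(\|\nabla_pu\|+2\eta^2\big)^2\le\langle\psi,\phi\psi\rangle-s+Ca\eta .$$

Apply Lemma 3 to $\kappa\phi$, with $f(q)\propto\psi^2+\delta$ and $X=\nabla_qf$, and let $\delta\downarrow0$. Since $\|\psi\|=1+O(\eta)$ and $|s|\le a$,
$$\Lambda_S(\kappa\phi)\ge\frac{\kappa\langle\psi,\phi\psi\rangle-\gamma^{-1}\|\nabla\psi\|^2}{\|\psi\|^2}\ge\kappa(s-Ca\eta).$$
As $\Lambda_0(\phi)\le s$, the theorem follows. ∎

### 4.5 Failure of Exact Monotonicity

We prove Proposition 1. A single nonconstant smooth $V$ satisfies Assumption A with some $L$, so Section 3 applies.

Let $h=|p|^2-d=\nabla_p^*p$ and $u=(-\mathcal L_\alpha)^{-1}h$. The number $\langle h,u\rangle$ equals both $\langle p,\nabla_pu\rangle$ and the right side of (5). Consequently,
$$\langle h,u\rangle=\frac d\gamma-\gamma\Big\|\nabla_pu-\frac p\gamma\Big\|^2-\frac1\alpha\|\partial_bu\|^2 .$$
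For $\alpha=0$, the solution is $(|p|^2/2+\bar V)/\gamma$ up to a constant, and the value is $d/\gamma$.

For $\alpha>0$, the value $d/\gamma$ would force $u=|p|^2/(2\gamma)+v(q)$. The equation would then give $\gamma\nabla v=b\nabla V$ for every $b\in B$, which is impossible. So for the kinetic energy, ISST has a strictly larger asymptotic variance than every finite switching rate.

By (15), the strict inequality persists when $0$ is replaced by a small $\alpha'$. By density, it persists when $h$ is replaced by a suitable bounded function of $(q,p)$ with mean zero.

Zero is a simple isolated eigenvalue of $\mathcal L_\alpha$. For small $\theta$, the spectral bound of $\mathcal L_\alpha+\theta h$ is therefore its analytic continuation. This eigenvalue is a pole of $z\mapsto\langle1,(z-\mathcal L_\alpha-\theta h)^{-1}1\rangle$, with residue close to one, so it equals $\Lambda_\alpha(\theta h)$. Second order perturbation theory gives
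$$\Lambda_\alpha(\theta h)=\theta^2\langle h,(-\mathcal L_\alpha)^{-1}h\rangle+O(\theta^3),$$
and likewise for $\alpha'$. Take $\phi=\theta h$ with $\theta$ small and nonzero. ∎

## 5. Concluding remarks

With inertia, the monotonicity asserted in [1] fails at every finite size. Under Assumption A, the recommendation drawn from it is nevertheless correct to leading order at every friction, and it holds against all switching rules. The rate is determined by the sum of two resistances. One is the switching time $\alpha$, which ISST removes. The other is the thermodynamic friction $\zeta$, which no rule for moving the temperature can reduce.

The sharp results have two limitations. They resolve only fluctuations on the time scale $d$, so they do not rank the methods for observables whose canonical mean is independent of temperature. They also require (A3). Across a phase transition we have proved only the factor $\kappa$ of Theorem 3, and we do not know whether it can be replaced there by $1+o(1)$.

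## References

1. A. Martinsson, J. Lu, B. Leimkuhler and E. Vanden-Eijnden. Simulated tempering method in the infinite switch limit with adaptive weight learning. arXiv:1809.05066.
2. E. Marinari and G. Parisi. Simulated tempering: a new Monte Carlo scheme. *Europhys. Lett.* 19:451, 1992.
3. P. Dupuis, Y. Liu, N. Plattner and J. D. Doll. On the infinite swapping limit for parallel tempering. *Multiscale Model. Simul.* 10:986, 2012.
4. J. Lu and E. Vanden-Eijnden. Methodological and computational aspects of parallel tempering methods in the infinite swapping limit. arXiv:1712.06947.
5. Z. You, L. Li, J. Lu and H. Ge. Integrated tempering enhanced sampling method as the infinite switching limit of simulated tempering. arXiv:1806.00725.
6. L. Rey-Bellet and K. Spiliopoulos. Improving the convergence of reversible samplers. arXiv:1601.08118.
7. Y. Q. Gao. An integrate-over-temperature approach for enhanced sampling. *J. Chem. Phys.* 128:064105, 2008.
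8. G. Gobbo and B. Leimkuhler. Extended Hamiltonian approach to continuous tempering. *Phys. Rev. E* 91:061301, 2015.
9. Y. Nishikawa and K. Hukushima. Fast free-energy estimation for complex systems with nonreversible simulated tempering. arXiv:2610.08598.
10. T. Bodineau and R. Lefevere. Large deviations of lattice Hamiltonian dynamics coupled to stochastic thermostats. *J. Stat. Phys.* 133:1, 2008.
11. G. Ferré and G. Stoltz. Large deviations of empirical measures of diffusions in weighted topologies. arXiv:1906.09411.
12. G. O. Roberts and J. S. Rosenthal. Minimising MCMC variance via diffusion limits, with an application to simulated tempering. *Ann. Appl. Probab.* 24:131, 2014; and Quantifying the speed-up from non-reversibility in MCMC tempering algorithms. arXiv:2501.16506.
13. S. Son. Rapid convergence of tempering chains to multimodal Gibbs measures. arXiv:2604.04823.
14. P. Rudzis. Spectral gap bounds for parallel tempering derived from the partition function. arXiv:2612.04551.
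15. D. A. Sivak and G. E. Crooks. Thermodynamic metrics and optimal paths. *Phys. Rev. Lett.* 108:190602, 2012.
16. V. Lindahl, J. Lidmar and B. Hess. Riemann metric approach to optimal sampling of multidimensional free-energy landscapes. arXiv:1808.09519.
17. J. Dolbeault, C. Mouhot and C. Schmeiser. Hypocoercivity for linear kinetic equations conserving mass. *Trans. Amer. Math. Soc.* 367:3807, 2015.
18. M. D. Donsker and S. R. S. Varadhan. Asymptotic evaluation of certain Markov process expectations for large time, I. *Comm. Pure Appl. Math.* 28:1, 1975.
19. M. Hairer and G. A. Pavliotis. From ballistic to diffusive behavior in periodic potentials. *J. Stat. Phys.* 131:175, 2008.
20. C. Andrieu and S. Livingstone. Peskun–Tierney ordering for Markov chain and process Monte Carlo: beyond the reversible scenario. arXiv:1906.06197.
21. L. Wu. Poincaré and transportation inequalities for Gibbs measures under the Dobrushin uniqueness condition. *Ann. Probab.* 34:1960, 2006.
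22. S. Trebst, D. A. Huse and M. Troyer. Optimizing the ensemble for equilibration in broad-histogram Monte Carlo simulations. *Phys. Rev. E* 70:046701, 2004.
23. D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.
24. K.-J. Engel and R. Nagel. *One-Parameter Semigroups for Linear Evolution Equations.* Springer, 2000.
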